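# Asymptotically Constant Redundancy for the Class of Memoryless Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—For memoryless sources on $k$ letters, Xie and Barron identified the minimax redundancy and gave codes whose redundancy is asymptotically at most this value throughout the probability simplex. We ask whether a code can have redundancy asymptotically equal to this value throughout the simplex. We show that it can, and that the least uniform error at block length $n$ is asymptotic to $(k-1)\beta/(2\log\log n)$ nats. Here $\beta\approx0.227$ is the constant of best polynomial approximation of $x\log x$. More generally, if the redundancy may be as large as $B_n$, with $\log B_n=o(n)$, the least difference between its largest and smallest values is asymptotic to $(k-1)\beta/\log B_n$. The usual codes cannot make this difference vanish. For Bayes mixtures it eventually exceeds $(k-1)/9$, whatever the priors. For codes that do not know the block length and have redundancy at most $b\log n$, its least limit superior is positive, and is asymptotic to $(k-1)\beta/\log b$ as $b\to\infty$.**

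***Index Terms*—Universal noiseless coding, minimax redundancy, equalizer rule, Jeffreys' prior, best polynomial approximation, horizon-free prediction.**

## I. Introduction

Consider a memoryless source on the alphabet $\mathfrak X=\{a_1,\dots,a_k\}$, where $k\ge2$ is fixed and the letter probabilities $\theta=(\theta_1,\dots,\theta_k)$ are an unknown point of the closed simplex $\Theta$. A coding procedure is a probability mass function $q_n$ on $\mathfrak X^n$. Its expected codelength exceeds the entropy $nH(\theta)$ by the redundancy

$$r(\theta,q_n)=D(p_\theta^n\|q_n).$$

Logarithms are natural throughout. The redundancy is also the cumulative risk of the predictors $q_n(x_{t+1}|x^t)$ under relative entropy loss.

In decision theory, a procedure with constant risk is called an equalizer, and minimax procedures are customarily sought among equalizers. In coding, an equalizer would charge every source its entropy plus one known overhead, so that codelength would measure entropy without bias. No code does this exactly, since expected codelength is a polynomial in $\theta$ and entropy is not. Our question is whether it can be done asymptotically, uniformly in $\theta$, and how accurately.

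Krichevsky and Trofimov [10] and Davisson *et al.* [5] found the minimax redundancy to within a bounded term. Xie and Barron [18] proved that it is $R_n+o(1)$, where

$$R_n=\frac{k-1}{2}\log\frac{n}{2\pi e}+\log\frac{\Gamma(1/2)^k}{\Gamma(k/2)}.$$

The mixture with Jeffreys' prior has redundancy $R_n+o(1)$ on compact subsets of the interior of $\Theta$ (Clarke and Barron [3]), but it is higher by $((k-1)/2)\log(2e)$ at the vertices. The modified priors of [18] remove this excess by pushing the redundancy near the boundary far below $R_n$. Baniasadi *et al.* [1] recently made that construction explicit for finite $n$, and Favano *et al.* [7] studied the exact least favorable prior for $k=2$. Near the boundary, these constructions control the redundancy only from above. For the regret on individual sequences the situation is simpler, since Shtarkov's minimax code [13] is an exact equalizer.

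To state the answer, define the *spread* of a procedure by

$$\Delta(q_n)=\max_{\theta\in\Theta}r(\theta,q_n)-\min_{\theta\in\Theta}r(\theta,q_n),$$

with $\Delta(q_n)=\infty$ if $q_n$ vanishes somewhere. A sequence of procedures is an *asymptotic equalizer* if $\Delta(q_n)\to0$. The Bayes procedure for a prior $W$ is $m_n^W=\int p_\theta^n\,W(d\theta)$. A sequence $(q_n)$ is *horizon-free* if its members are the marginals of a single process. For $b\ge(k-1)/2$, let

$$S(b)=\inf\Big\{\limsup_n\Delta(q_n):\ (q_n)\text{ horizon-free},\ \limsup_n\frac{\max_\theta r(\theta,q_n)}{\log n}\le b\Big\}.$$

Finally, let $e_L(f)$ be the error of best uniform approximation of $f$ on $[0,1]$ by polynomials of degree at most $L$. Ibragimov [8] (see also [14, Sec. 7.5.4]) showed that

$$\beta_L=L^2e_L(x\log x)\ \longrightarrow\ \beta\in(0,\infty). \tag{1}$$

Numerically $\beta\approx0.227$; see [9].

We prove the following.

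*Theorem:*

(a) There are asymptotically minimax asymptotic equalizers, and their best accuracy is given by

$$\lim_{n\to\infty}\ (\log\log n)\ \inf_{q_n}\max_{\theta\in\Theta}\big|D(p_\theta^n\|q_n)-R_n\big|=\frac{(k-1)\beta}{2}.$$

(b) If $B_n\ge R_n+1$ and $\log B_n=o(n)$, then

$$\lim_{n\to\infty}\ (\log B_n)\ \inf\big\{\Delta(q_n):\ \max_\theta r(\theta,q_n)\le B_n\big\}=(k-1)\beta .$$

(c) No sequence of Bayes procedures is an asymptotic equalizer. For all priors $W_n$,

$$\liminf_{n\to\infty}\Delta(m_n^{W_n})\ge\frac{3(k-1)}{25}\log\frac83>\frac{k-1}{9}.$$

(d) No horizon-free sequence with maximum redundancy $O(\log n)$ is an asymptotic equalizer. Indeed, $S(b)>0$ for every finite $b$, and

$$\lim_{b\to\infty}S(b)\log b=(k-1)\beta .$$

*Remark 1:* The iterated logarithm arises as follows. If a code has redundancy at most $B$, its codelength differs from that of Jeffreys' procedure by a statistic of mean absolute size $O(B)$. The expectations of such statistics are, in effect, the polynomials of degree $L\approx\sqrt{2n\log B}$. These approximate $n\theta_i\log\theta_i$ to within $n\beta/L^2=\beta/(2\log B)$. Near a vertex, $k-1$ such errors add. For asymptotically minimax codes, $B$ is of order $\log n$.

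*Remark 2:* In [18, Remark 2] the redundancy under the modified priors is said to converge uniformly. What is proved there, and all that minimaxity requires, is a uniform upper bound. Part (c) shows that the two-sided statement fails for those priors and for all others, including the exact least favorable ones.

*Remark 3:* Equalization is incompatible with admissibility. If $m$ minimizes $D(m\|q_n)$ over mixtures, then $D(p_\theta^n\|q_n)\ge D(p_\theta^n\|m)+D(m\|q_n)$ for all $\theta$ (Csiszár [4]). By (c), an asymptotic equalizer is therefore strictly dominated for all large $n$. Its cost in maximum redundancy can nevertheless be polynomially small (Remark 5).

*Remark 4:* Paninski [12] treated the bias of entropy estimators as a problem of polynomial approximation. We borrow the pairing of best approximation with moment-matching priors from Lepski *et al.* [11], Cai and Low [2], Jiao *et al.* [9], and Wu and Yang [17].

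For our purpose the passage between polynomials and statistics must have the exact exponent and lose no power of $n$. Vinayak *et al.* [15, Lemma 4.4] bounded the unbiased estimator of the $L$th Chebyshev polynomial by $(n+1)e^{L^2/n}$, using a generating function on the unit circle. Lemma 3 below removes the factor $n+1$ and essentially halves the exponent, for every bounded polynomial. The mean square computed in [7, Proposition 3] shows that the exponent cannot be lowered further. The role of the horizon in minimax regret was studied by Watanabe and Roos [16].

Section II fixes notation and lists the facts we use from approximation theory. Section III proves parts (a)–(c), and Section IV extends the argument to part (d). The lemmas are proved in the Appendix.

## II. Notations and Definitions

Put $d=k-1$. We fix $\delta\in(0,1/8]$ and let it tend to zero at the end of each argument. The letter $C$ denotes constants depending only on $k$ and $\delta$, and $\|\cdot\|$ is the supremum norm on $[0,1]$. Write $\mathrm{Bin}_{n,t}(x)=\binom nt x^t(1-x)^{n-t}$.

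Let $T_i$ be the number of occurrences of $a_i$ in $x^n$, and let $\hat\theta=(T_1,\dots,T_k)/n$. Jeffreys' prior $w^*$ is the Dirichlet$(1/2,\dots,1/2)$ density. Its mixture is

$$m_n^*(x^n)=\frac{\Gamma(k/2)}{\Gamma(1/2)^k}\,\frac{\prod_i\Gamma(T_i+1/2)}{\Gamma(n+k/2)},$$

and we write $r_n^*(\theta)=r(\theta,m_n^*)$. For $x\in[0,1]$ define

$$G_n(x)=\sum_{t=0}^n \mathrm{Bin}_{n,t}(x)\log\Gamma(t+\tfrac12),$$

$$f_n(x)=nx\log(nx)-nx+\tfrac12\log(2\pi)+\tfrac12(1-x)-G_n(x).$$

Since $E_p(\log(q/p))_+\le E_p(q/p)\le1$, any two mass functions satisfy

$$E_p\,|\log(p/q)|\le D(p\|q)+2. \tag{2}$$

Besides (1), we use three standard facts.

*Duality* (Hahn–Banach; see [17, Appendix E]). For each $L$ there are probability measures $\mu_+,\mu_-$ on $[0,1]$ with the same moments through order $L$ and with

$$\int x\log x\ d(\mu_+-\mu_-)=2\beta_L/L^2. \tag{3}$$

Equality of the moments gives $|\int F\,d(\mu_+-\mu_-)|\le2e_L(F)$ for every continuous $F$.

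*Bernstein's inequality* [14]. If $P$ has degree at most $L$ and $z$ is complex, then

$$|P(z)|\le e^{Ly}\|P\|,\qquad\text{where } y\ge0,\ \ \cosh y=|z|+|1-z|. \tag{4}$$

*Weighted Jackson inequality* [6, Theorems 2.1.1 and 7.2.1]. For twice continuously differentiable $F$ and $L\ge3$,

$$e_L(F)\le CL^{-2}\,\|x(1-x)F''(x)\|. \tag{5}$$

We also use the following identity, valid for any two measures:

$$\mu_+^{\otimes d}-\mu_-^{\otimes d}=\sum_{i=1}^d\mu_+^{\otimes(i-1)}\otimes(\mu_+-\mu_-)\otimes\mu_-^{\otimes(d-i)}. \tag{6}$$

## III. Proof of the Main Theorem for a Known Horizon

We begin with three lemmas. The first is a version of [18, Proposition 1] that includes the boundary.

*Lemma 1:* For all $\theta\in\Theta$ and $n\ge1$,

$$r_n^*(\theta)=R_n+\sum_{i=1}^kf_n(\theta_i)+\epsilon_n,\qquad |f_n(x)|\le\frac{C}{1+nx},$$

where $\epsilon_n$ does not depend on $\theta$ and $|\epsilon_n|\le C/n$. Moreover, $0\le r_{n+1}^*(\theta)-r_n^*(\theta)\le C/n$.

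The other two lemmas pass from statistics to polynomials of low degree, and back.

*Lemma 2:* Let $N>0$, let $L$ be an integer with $\sqrt N\le L\le\delta N$, and put $s=L^2/(2N)$.

(i) If a real polynomial $F$ satisfies $|F(z)|\le M\exp\{N(|z|+|1-z|-1)\}$ for all complex $z$, then $e_{L-1}(F)\le CMe^{-(1-\delta)s}$.

(ii) If $N=an$ with $0<a\le1$, then $e_L\big(G_n(a\,\cdot)\big)\le Ce^{-(1-\delta)s}$.

*Lemma 3:* If $P$ is a real polynomial of degree at most $L\le\delta n$, then $P=\sum_th(t)\mathrm{Bin}_{n,t}$ with

$$\max_t|h(t)|\le\sqrt{\pi/\delta}\ \|P\|\exp\Big\{(1+2\delta)\frac{L^2}{2n}\Big\}.$$

### A. Lower Bounds in (a) and (b)

We construct two priors under which Jeffreys' procedure has different average redundancies, while every statistic of moderate size has nearly the same mean. For a signed measure $\Lambda$, write $\Lambda[F]=\int F\,d\Lambda$.

*Proposition 1:* Let $N=n/k$, let $L$ be an integer with $\sqrt N\le L\le\delta N$, and put $s=L^2/(2N)$. There is a difference $\Lambda$ of two probability measures on $\Theta$ such that

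$$\Lambda[r_n^*]\ge\frac{d\beta_L}{s}-Ce^{-s/2}-\frac Cn. \tag{7}$$

Furthermore, if $g$ is a function of $X^t$ with $\max_\theta E_\theta|g|\le M$, and $\max(t/k,\,L/\delta)\le N'\le N$, then

$$\big|\Lambda[E_\theta g]\big|\le CM\exp\Big\{-(1-\delta)\frac{L^2}{2N'}\Big\}. \tag{8}$$

*Proof:* For $u\in[0,1]^d$ set

$$\theta_i=\frac{u_i}{k}\quad(i\le d),\qquad\theta_k=\frac1k\Big(1+\sum_{i=1}^d(1-u_i)\Big).$$

Let $\Lambda$ be the image of $\mu_+^{\otimes d}-\mu_-^{\otimes d}$ under this map, with $\mu_\pm$ as in (3).

Up to an affine function, $f_n(u_i/k)$ equals $Nu_i\log u_i-G_n(u_i/k)$. By (3) and Lemma 2(ii), for each $i\le d$,

$$\Lambda[f_n(\theta_i)]\ge 2N\beta_L/L^2-Ce^{-s/2}=\beta_L/s-Ce^{-s/2}.$$

Since $\theta_k\ge1/k$, we have $|f_n(\theta_k)|\le C/n$. Lemma 1 now gives (7).

For (8), regard $E_\theta g=\sum_{x^t}g(x^t)p_\theta^t(x^t)$ as a homogeneous polynomial of degree $t$ in $\theta$. At a complex $\theta$, its modulus is at most $M(\sum_j|\theta_j|)^t$, by comparison with the source whose probabilities are proportional to $|\theta_j|$. Let one coordinate $u_i=z$ be complex and keep the others in $[0,1]$. Then

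$$\sum_j|\theta_j|\le1+\frac{|z|+|1-z|-1}{k}.$$

Thus Lemma 2(i), with $N'$ in place of $N$, applies to $E_\theta g$ as a polynomial in $u_i$. It bounds the contribution of the $i$th term of (6). Summing over $i$ proves (8). ∎

Now let $B_n$ be as in (b), and suppose $\max_\theta r(\theta,q_n)\le B_n$. Put $g=\log(m_n^*/q_n)$, so that

$$r(\theta,q_n)=r_n^*(\theta)+E_\theta g.$$

Applying (2) to $q_n$ and to $m_n^*$ gives $E_\theta|g|\le B_n+r_n^*(\theta)+4\le CB_n$ for large $n$. Choose

$$L=\Big\lceil\sqrt{2N\log B_n/(1-2\delta)}\,\Big\rceil.$$

Since $B_n\to\infty$ and $\log B_n=o(n)$, Proposition 1 applies for large $n$. The number $s$ is at least $(\log B_n)/(1-2\delta)$ and is asymptotic to it. In particular, $B_ne^{-(1-\delta)s}\le B_n^{-\delta}$. By (7), and by (8) with $N'=N$,

$$\Delta(q_n)\ge\Lambda[r(\cdot,q_n)]\ge\frac{d\beta_L}{s}-CB_n^{-\delta}-\frac Cn=\frac{(1-2\delta)d\beta-o(1)}{\log B_n}.$$

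Letting $\delta\to0$ gives the lower bound in (b).

For (a), it suffices to consider $q_n$ with $\max_\theta|r(\theta,q_n)-R_n|\le1$. This maximum is at least $\Delta(q_n)/2$. Take $B_n=R_n+1$ and note that $\log B_n\sim\log\log n$.

### B. Upper Bounds in (a) and (b)

We correct Jeffreys' codelength by an estimate of its own excess redundancy. The correction is made only if some letter is missing from an initial segment of the data. For a long segment, this event is rare under $m_n^*$.

*Proposition 2:* Let $\ell,L$ be integers with $1\le\ell\le\delta n$ and $\sqrt n\le L\le\delta(n-\ell)$, and put $s=L^2/(2n)$. There is a statistic $A(x^n)$, equal to zero whenever all $k$ letters occur in $x^\ell$, such that

$$\max|A|\le Ce^{(1+4\delta)s} \tag{9}$$

and, for all $\theta\in\Theta$,

$$\big|r_n^*(\theta)-R_n-E_\theta A\big|\le\frac{d\beta_L}{2s}+Ce^{-s/2}+\frac{C\ell}{n}. \tag{10}$$

*Proof:* Let $P$ be the best approximation to $f_n$ of degree at most $L$. Then $\|P\|\le2\|f_n\|\le C$. By (1) and Lemma 2(ii),

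$$\|f_n-P\|\le n\,e_L(x\log x)+e_L(G_n)\le\frac{\beta_L}{2s}+Ce^{-s/2}. \tag{11}$$

Let $h$ be given by Lemma 3 for $P$ and sample size $n-\ell$. Let $T_i'$ count the occurrences of $a_i$ among the last $n-\ell$ symbols, and set

$$A(x^n)=\sum_{i=1}^k1\{a_i\text{ does not occur in }x^\ell\}\ h(T_i').$$

Inequality (9) follows from Lemma 3, because $(1+2\delta)/(1-\delta)\le1+4\delta$.

The two segments are independent, so $E_\theta A=\sum_i(1-\theta_i)^\ell P(\theta_i)$. By Lemma 1,

$$\begin{aligned}r_n^*(\theta)-R_n-E_\theta A={}&\sum_i(1-\theta_i)^\ell\,(f_n-P)(\theta_i)\\&+\sum_i\big(1-(1-\theta_i)^\ell\big)f_n(\theta_i)+\epsilon_n.\end{aligned} \tag{12}$$

The weights in the first sum add up to at most $\sum_i(1-\theta_i)=d$. Each term of the second sum has modulus at most $C\ell\theta_i/(1+n\theta_i)\le C\ell/n$. Together with (11), this proves (10). ∎

Our procedure is

$$q_n(x^n)=\frac{m_n^*(x^n)\,e^{A(x^n)}}{Z},\qquad Z=\sum_{x^n}m_n^*(x^n)e^{A(x^n)}. \tag{13}$$

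Its redundancy is

$$r(\theta,q_n)=r_n^*(\theta)-E_\theta A+\log Z. \tag{14}$$

For (a), take

$$\ell=\lceil n^{2/3}\rceil,\qquad L=\big\lceil\sqrt{2n(1-4\delta)\log\log n}\,\big\rceil.$$

By (9), $\max|A|\le(\log n)^{1-16\delta^2+o(1)}=o(\log n)$. Under $m_n^*$, the probability that $a_i$ is missing from $X^\ell$ is

$$\int(1-\theta_i)^\ell w^*(\theta)\,d\theta=\frac{\Gamma(k/2)\,\Gamma(\ell+d/2)}{\Gamma(d/2)\,\Gamma(\ell+k/2)}\le C\ell^{-1/2}.$$

Hence

$$|Z-1|\le C\ell^{-1/2}e^{\max|A|}\le n^{-1/3+o(1)}. \tag{15}$$

Combining (10), (14), and (15),

$$\max_\theta|r(\theta,q_n)-R_n|\le\frac{d\beta+o(1)}{2(1-4\delta)\log\log n}.$$

Letting $\delta\to0$ completes the proof of (a).

For (b), the same procedure serves for those $n$ with $B_n\le2R_n$, since then $\log B_n\sim\log\log n$. For the remaining $n$, use (13) with

$$\ell=1,\qquad L=\big\lceil\sqrt{2n(1-4\delta)\log B_n}\,\big\rceil=o(n).$$

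Now $|\log Z|\le\max|A|=o(B_n)$ by (9). By (10) and (14), the maximum redundancy is at most $R_n+o(B_n)$, which is below $B_n$ for large $n$. The constant $\log Z$ does not affect the spread, so

$$\Delta(q_n)\le\frac{d\beta+o(1)}{(1-4\delta)\log B_n}.$$

This completes the proof of (b).

*Remark 5:* In the procedure for (a), replace $P$ by $P+\|f_n-P\|$. The first sum in (12) becomes nonpositive, and the bound on the spread is unchanged. The maximum redundancy is then at most $R_n+n^{-1/3+o(1)}$. Averaging Lemma 1 over $w^*$ shows that the exact minimax value is at least $R_n-O(n^{-1/2})$. So equalization costs at most $n^{-1/3+o(1)}$ in maximum redundancy.

*Remark 6:* Other shapes can be prescribed. Let $v$ be positive and continuous on $\Theta$, with $\int vw^*=1$. Multiply the procedure for (a) by $v(\hat\theta)$ and renormalize. The normalizer tends to one, and $E_\theta\log v(\hat\theta)\to\log v(\theta)$ uniformly. Thus $r(\theta,q_n)-R_n\to-\log v(\theta)$ uniformly on the closed simplex.

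### C. Bayes Procedures Are Not Asymptotic Equalizers

The obstruction is that the expected codelength of a mixture is concave in $\theta$, with a curvature that cannot fall off quickly. We detect this with four points.

Let $\nu_+$ put masses $19/25$ and $6/25$ at $0$ and $1$. Let $\nu_-$ put masses $24/25$ and $1/25$ at $1/8$ and $3$. The two measures have the same mean, and $\nu=\nu_+-\nu_-$ satisfies

$$\int x\log x\,d\nu=\frac3{25}\log\frac83, \tag{16}$$

$$25\int e^{-x}d\nu=19+6e^{-1}-24e^{-1/8}-e^{-3}=-0.022\ldots<0. \tag{17}$$

Put $\psi(y)=\int(x-y)_+\,\nu(dx)$. By Taylor's formula, $\int F\,d\nu=\int_0^3\psi F''$ for smooth $F$. The function $\psi$ is piecewise linear, with values $0,\ 19/200,\ -2/25,\ 0$ at the knots $0,\ 1/8,\ 1,\ 3$. It therefore changes sign once, from positive to negative, at some point $y_0$.

Let $q=m_n^W$, which we may assume to be positive. For $\lambda\in[0,3]^d$ and $n>3d$, set $\theta_i=\lambda_i/n$ for $i\le d$ and $\theta_k=1-\sum_i\lambda_i/n$. Then

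$$r(\theta,q)=\sum_{i=1}^d\lambda_i\log\lambda_i+F(\lambda)+(\text{affine in }\lambda)+O(1/n), \tag{18}$$

where $F(\lambda)=-E_\theta\log q(X^n)$ and the error term does not involve $W$.

Fix all coordinates except $\lambda_i=y$. Since $q$ is exchangeable,

$$\phi(y):=-\frac{\partial^2F}{\partial\lambda_i^2}=\frac{n-1}{n}\,E_\theta\log\frac{q(X^{n-2},a_i,a_i)\,q(X^{n-2},a_k,a_k)}{q(X^{n-2},a_i,a_k)^2}.$$

The logarithm is nonnegative, by the Cauchy–Schwarz inequality for $W$. So $\phi$ is a nonnegative combination of monomials $\theta_i^t\theta_k^{t'}$ with $t'\le n$. The logarithmic derivative of each monomial in $y$ is at least $-\gamma$, where $\gamma=(1-3d/n)^{-1}$. It follows that $e^{\gamma y}\phi(y)$ is nonnegative and nondecreasing. If $c\ge0$ is its value at $y_0$, then

$$\int_0^3\psi\phi\le c\int_0^3\psi(y)e^{-\gamma y}dy=\frac{c}{\gamma^2}\int e^{-\gamma x}d\nu .$$

By (17), the right side is nonpositive for all $n$ beyond a threshold that depends only on $k$. For such $n$ we have $\int F\,\nu(d\lambda_i)\ge0$, for every $i$ and all values of the other coordinates.

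Now integrate (18) against $\nu_+^{\otimes d}-\nu_-^{\otimes d}$. By (6) the contribution of $F$ is nonnegative, and (16) gives

$$\Delta(m_n^W)\ge\frac{3d}{25}\log\frac83-O(1/n),$$

uniformly in $W$. This proves (c).

*Remark 7:* The oscillation just found occurs within distance $O(1/n)$ of a vertex. Hence no sequence of priors makes $r(\cdot,m_n^{W_n})-R_n$ converge uniformly to any function on $\Theta$, since such a limit would be continuous.

## IV. Extension to Horizon-Free Procedures

A horizon-free procedure with redundancy $b\log n$ spends only $O(b)$, on average, each time the sample size doubles. We show that $b$ takes over the role of $B_n$. Since $S$ is nonincreasing, its positivity follows from the limit in (d), so we may take $b$ large. The constants $C$ depend neither on $b$ nor on the procedure.

### Part 1. Lower Bound on $S(b)$

Let $(q_n)$ satisfy the conditions in the definition of $S(b)$. We may assume $\limsup\Delta(q_n)<1$, and then every $q_n$ is positive. Write $r_n(\theta)=r(\theta,q_n)$ and $\bar r_n=\max_\theta r_n(\theta)$. Define $g_0=\log(m_1^*/q_1)$ and

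$$g_j=\log\frac{m^*_{2^j}}{q_{2^j}}-\log\frac{m^*_{2^{j-1}}}{q_{2^{j-1}}}\quad(j\ge1),\qquad M_j=\max_\theta E_\theta|g_j|.$$

Apply (2) conditionally on the first $2^{j-1}$ symbols. By the chain rule,

$$E_\theta|g_j|\le(r_{2^j}-r_{2^{j-1}})(\theta)+(r^*_{2^j}-r^*_{2^{j-1}})(\theta)+4.$$

By Lemma 1 and the assumption on the spread, $M_j\le\bar r_{2^j}-\bar r_{2^{j-1}}+C$ for large $j$. Consequently, for large $b$,

$$\limsup_{J\to\infty}\frac1J\sum_{j\le J}M_j\le b\log2+C\le b. \tag{19}$$

Put $M_J'=\sum_{j\le J}2^{j-J}M_j$. The partial sums of $(M_J')$ are at most twice those of $(M_j)$. Hence $M_J'\le3b$ for infinitely many $J$.

For large $J$ of this kind, apply Proposition 1 with

$$n=2^J,\qquad L=\Big\lceil\sqrt{2N\log b/(1-2\delta)}\,\Big\rceil.$$

In (8) take $g=g_j$ and $N'=\max(2^{j-J}N,\,L/\delta)$. Then $L^2/(2N')$ is either $2^{J-j}s$ or $\delta L/2$. Since $(1-\delta)s\ge1$,

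$$\exp\{-(1-\delta)2^{J-j}s\}\le2^{j-J}e^{-(1-\delta)s}.$$

Therefore

$$\sum_{j\le J}\big|\Lambda[E_\theta g_j]\big|\le CM_J'e^{-(1-\delta)s}+Ce^{-\delta L/4}\sum_{j\le J}M_j\le Cb^{-\delta}+o(1),$$

where the last step uses (19) and $L\ge\sqrt{2^J/k}$.

We have $r_n=r_n^*+\sum_{j\le J}E_\theta g_j$ and $\Delta(q_n)\ge\Lambda[r_n]$. So (7) gives

$$\limsup_n\Delta(q_n)\ge\frac{(1-2\delta)d\beta}{\log b}-Cb^{-\delta}.$$

Letting $b\to\infty$ and then $\delta\to0$, we obtain $\liminf_b S(b)\log b\ge d\beta$.

### Part 2. Upper Bound on $S(b)$

We follow Jeffreys' predictor except at a sparse set of times. At each of these times, a single prediction cancels the previous correction and installs a new one. The next lemma makes this possible.

*Lemma 4:* Let $t\ge1$, and let $w$ be a function on $\mathfrak X^t$ with $\log k\le w\le M$. There is a predictor $\hat p(\cdot|x^t)$ such that, for all $\theta\in\Theta$,

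$$\big|E_\theta D\big(p_\theta\|\hat p(\cdot|X^t)\big)-E_\theta w\big|\le CM/t.$$

Put $s_0=(1-4\delta)\log b$ and $\eta=s_0^{-2}$. Apply Proposition 2 with $\ell=1$ and $L=\lceil\sqrt{2ns_0}\,\rceil$. For all large $n$, it gives statistics $A_n(x^n)$ with

$$|A_n|\le K:=Cb^{1-16\delta^2},\qquad\big|r_n^*(\theta)-R_n-E_\theta A_n\big|\le\frac{d\beta}{2s_0}+C\eta. \tag{20}$$

Choose a large $n_1$, and let $n_{j+1}=\lceil(1+\eta)n_j\rceil$. Define a process through its conditional distributions. After $t$ symbols, use Jeffreys' predictor $m_{t+1}^*/m_t^*$, unless $t=n_j$ for some $j$. In that case use the predictor of Lemma 4 for

$$w_j=A_{n_{j-1}}-A_{n_j}+2K+\log k,$$

omitting the first term when $j=1$. Note that $\log k\le w_j\le4K+\log k$.

The redundancy is the sum of the one-step risks. By Lemma 1, the risk that is replaced at time $n_j$ is at most $C/n_j$. So for $n_j<n\le n_{j+1}$,

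$$\Big|r(\theta,q_n)-r_n^*(\theta)+E_\theta A_{n_j}-j(2K+\log k)\Big|\le CK\sum_{i\ge1}\frac1{n_i}\le\eta, \tag{21}$$

provided $n_1$ is large enough. Lemma 1 also gives $0\le r_n^*-r_{n_j}^*\le C\eta$ for these $n$. With (20), we conclude that

$$\Delta(q_n)\le\frac{d\beta}{s_0}+\frac{C}{s_0^2}\qquad\text{for all }n>n_1.$$

It remains to check the size of the redundancy. Since $j\le1+\log n/\log(1+\eta)$, (21) gives

$$\limsup_n\frac{\max_\theta r(\theta,q_n)}{\log n}\le\frac d2+\frac{2K+\log k}{\log(1+\eta)}\le Cb^{1-16\delta^2}\log^2b,$$

which is at most $b$ when $b$ is large. Thus $\limsup_bS(b)\log b\le d\beta/(1-4\delta)$. Letting $\delta\to0$ proves (d), and the theorem follows. ∎

## Appendix

*Proof of Lemma 1 (Redundancy of Jeffreys' Procedure):* From the formula for $m_n^*$,

$$r_n^*(\theta)=\sum_i\big(n\theta_i\log\theta_i-G_n(\theta_i)\big)+\log\Gamma(n+\tfrac k2)+\log\frac{\Gamma(1/2)^k}{\Gamma(k/2)}.$$

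The stated representation follows on substituting

$$\log\Gamma(n+\tfrac k2)=(n+\tfrac d2)\log n-n+\tfrac12\log(2\pi)+O(1/n).$$

To bound $f_n$, let $T$ be Binomial$(n,x)$ and put $\lambda=nx$. For integers $t\ge0$, Stirling's formula gives

$$\log\Gamma(t+\tfrac12)=t\log t-t+\tfrac12\log(2\pi)+O\big(1/(t+1)\big).$$

We also have

$$E\frac1{T+1}=\frac{1-(1-x)^{n+1}}{(n+1)x}\le\min\Big(1,\frac1{(n+1)x}\Big). \tag{22}$$

It therefore suffices to show that

$$\Big|E\,T\log T-\lambda\log\lambda-\frac{1-x}{2}\Big|\le\frac{C}{1+\lambda}. \tag{23}$$

For $\lambda\le1$, every term on the left is bounded. For $\lambda\ge1$, write $T=\lambda(1+u)$. As in [18, Lemma 3], use

$$0\le(1+u)\log(1+u)-u-\frac{u^2}2+\frac{u^3}6\le\frac{u^4}3\qquad(u\ge-1).$$

Here $Eu=0$, $Eu^2=(1-x)/\lambda$, $|Eu^3|\le\lambda^{-2}$, and $Eu^4\le4\lambda^{-2}$. This gives (23).

Finally, $r_{n+1}^*-r_n^*=E_\theta D(p_\theta\|p_{\tilde\theta})\ge0$, where $\tilde\theta_i=(T_i+1/2)/(n+k/2)$. The chi-square bound gives

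$$D(p_\theta\|p_{\tilde\theta})\le\sum_i\frac{(\theta_i-\tilde\theta_i)^2}{\tilde\theta_i}\le\frac4n\sum_i\frac{\big((n+1)\theta_i-T_i-1\big)^2+k^2}{T_i+1}.$$

Expanding the square and using (22), each term of the last sum has expectation at most $1+k^2$. ∎

*Proof of Lemma 2 (Reduction of the Degree):* (i) Put $z=\sin^2(\omega/2)$. Then $|z|+|1-z|=\cosh(\operatorname{Im}\omega)$, and $F(z)=\sum_jc_je^{ij\omega}$ is a finite sum with real $c_j=c_{-j}$.

Let $y=L/N\le\delta$. For real $\omega$, the function

$$V(\omega)=\sum_jc_j\cosh(jy)\,e^{ij\omega}$$

is the average of the values of that sum at $\omega+iy$ and $\omega-iy$. Hence

$$|V(\omega)|\le Me^{N(\cosh y-1)}\le Me^{(1+\delta/2)s}.$$

We have $Ly=2s\ge1$, and $1/\cosh$ is convex and decreasing on $[1,\infty)$. Define an even function $\kappa$ by $\kappa(t)=1/\cosh(ty)$ for $t\ge L$, continued on $[0,L]$ by its tangent at $L$. Then $\kappa$ is convex on $[0,\infty)$ and decreases to zero. By Pólya's criterion, it is the Fourier transform of a positive measure of total mass

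$$\kappa(0)\le2(1+2s)e^{-2s}.$$

Convolving $V$ with this measure gives $\sum_jc_j\cosh(jy)\kappa(j)e^{ij\omega}$. Its coefficients equal $c_j$ for $|j|\ge L$, so it differs from $F(z)$ by a real polynomial in $z$ of degree less than $L$. Therefore

$$e_{L-1}(F)\le\kappa(0)\max|V|\le2M(1+2s)e^{-(1-\delta/2)s}\le CMe^{-(1-\delta)s}.$$

(ii) Let $\Phi(u)=G_n(au)$. Differentiating twice gives

$$u\Phi''(u)=N\sum_{t=1}^{n-1}t\log\frac{t+1/2}{t-1/2}\ \mathrm{Bin}_{n-1,t}(au).$$

The coefficients in the sum lie in $[0,2]$, and

$$|az|+|1-az|\le1+a(|z|+|1-z|-1).$$

So part (i) applies to $u\Phi''(u)$ with $M=2N$. It yields a polynomial $P$ of degree less than $L$ with $\|u\Phi''-P\|\le CNe^{-(1-\delta)s}$.

Since $u\Phi''$ vanishes at zero, replacing $P$ by $P-P(0)$ at most doubles this error. We can then write $P=uQ''$, with $Q$ of degree at most $L$. The hypotheses imply $L\ge1/\delta\ge8$, so (5) gives

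$$e_L(\Phi)=e_L(\Phi-Q)\le CL^{-2}\|u(\Phi-Q)''\|\le C\frac{N}{L^2}e^{-(1-\delta)s}.$$

As $N\le L^2$, the proof is complete. ∎

*Proof of Lemma 3 (Size of the Unbiased Estimator of a Polynomial):* Define $h$ by the polynomial identity

$$(u+v)^nP\Big(\frac u{u+v}\Big)=\sum_{t=0}^nh(t)\binom ntu^tv^{n-t}. \tag{24}$$

Then $P=\sum_th(t)\mathrm{Bin}_{n,t}$, with $h(0)=P(0)$ and $h(n)=P(1)$.

Fix $0<t<n$, and put $x=t/n$ and $\sigma^2=nx(1-x)$. In (24), take $u=xe^{i\omega}$ and $v=1-x$, and write $\rho=|u+v|$ and $z=u/(u+v)$. Extracting the $t$th Fourier coefficient gives

$$|h(t)|\,\mathrm{Bin}_{n,t}(x)\le\frac1{2\pi}\int_{-\pi}^{\pi}\rho^n|P(z)|\,d\omega. \tag{25}$$

We use the factor $\rho^{(1-\delta)n}$ to control $P$, and integrate the remaining factor $\rho^{\delta n}$.

Observe that $|z|+|1-z|=1/\rho$. Put $n'=(1-\delta)n$ and $\tau=L/n'\le\delta/(1-\delta)$. By (4),

$$\rho^{n'}|P(z)|\le\|P\|\exp\Big\{\sup_{y\ge0}(Ly-n'\log\cosh y)\Big\}.$$

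The supremum equals

$$n'\int_0^\tau\operatorname{artanh}\xi\,d\xi\le\frac{L^2}{2n'(1-\tau^2)}\le(1+2\delta)\frac{L^2}{2n}.$$

Next, for $|\omega|\le\pi$,

$$\rho^2=1-4x(1-x)\sin^2(\omega/2)\le\exp\{-4x(1-x)\omega^2/\pi^2\}.$$

Hence

$$\frac1{2\pi}\int_{-\pi}^\pi\rho^{\delta n}d\omega\le\frac1{2\pi}\int_{-\infty}^\infty e^{-2\delta\sigma^2\omega^2/\pi^2}d\omega=\frac{\sqrt{\pi/\delta}}{\sqrt8\,\sigma}.$$

Substituting these estimates in (25), together with the standard bound $\mathrm{Bin}_{n,t}(t/n)\ge1/(\sqrt8\,\sigma)$, proves the lemma. ∎

*Proof of Lemma 4 (Prescribing a One-Step Risk):* On each type class in $\mathfrak X^t$, let $v$ be the average of $w$ over the class plus the empirical entropy $H(\hat\theta)$. Then $\log k\le v\le2M$. Moreover,

$$0\le H(\theta)-E_\theta H(\hat\theta)=E_\theta D(p_{\hat\theta}\|p_\theta)\le d/t,$$

by the chi-square bound. It therefore suffices to construct $\hat p$ with

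$$\big|E_\theta[-\log\hat p(X_{t+1}|X^t)]-E_\theta v\big|\le CM/t. \tag{26}$$

Consider first a type class of nonconstant sequences. It has at least $t$ members. Choose $u\in(0,1/k]$ such that

$$-\frac1k\big(d\log u+\log(1-du)\big)=v.$$

Then $1-du\ge u$ and $-\log u\le kv/d\le4M$. List the members of the class, and assign to them in rotation the $k$ cyclic shifts of the distribution $(u,\dots,u,1-du)$. For every letter $a$, the class average of $-\log\hat p(a|\cdot)$ is then within $4M/t$ of $v$. Since $p_\theta^t$ is constant on each class, these classes together contribute at most $4M/t$ to (26).

After the constant sequence $a_i\cdots a_i$, give $a_i$ probability $e^{-v}$ and divide the rest equally among the other letters. Each of them receives at least $1/k$. The loss equals $v$ unless the next letter differs from $a_i$, and in that case it is within $2M$ of $v$. The contribution to (26) is at most $2M\theta_i^t(1-\theta_i)\le2M/t$. Summing over $i$ completes the proof. ∎
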